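# A Sharp Threshold for Resisting Structural Re-identification in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far an adversary must see before a random network can no longer be anonymized by editing a small fraction of its edges. The network is an Erdős–Rényi graph with $n$ nodes and average degree $d$, where $d\to\infty$ and $d=n^{o(1)}$. The adversary knows the radius-$r$ neighborhood of one target. The threshold lies at half the typical distance $L=\log_d n$. Fix a small $\varepsilon>0$. If $r\le(1/2-\varepsilon)L$, editing an expected $O(1/\sqrt d)$ fraction of the edges lowers the probability of re-identification to $n^{-\varepsilon/2}$. If $r\ge(1/2+\varepsilon)L$, one computationally unbounded attack defeats every edge-editing mechanism: editing an expected fraction $t$ leaves the probability at least $1-t-o(1)$. In that range, even graph 2-anonymity takes asymptotically as many edits as deleting the whole network. When $d\ge(1+\delta)\log n$ for a fixed $\delta>0$, the same threshold holds for an adversary who knows only the target's iterated degree signature.

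## 1 Introduction

Removing names from a network does not hide its members, because the pattern of connections around a person can serve as a name. Hay, Miklau, Jensen, Towsley and Li [10] made this threat quantitative. They graded adversaries by the radius up to which they know the structure around a target, and measured how risk grows with that radius. They also proposed graph $k$-anonymity, a bound on the adversary's posterior belief. They left open the problem of bounding the distortion that anonymization introduces.

A data owner therefore wants to know how much of the network must be changed to defeat an adversary of a given radius. The analysis of one anonymization algorithm cannot settle this, since another algorithm might do better. Results on graph matching under independent noise cannot settle it either. The owner sees the whole network and can place each edit where it misleads most, for example by building decoys of the targets.

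We answer the question, to first order in the number of edges, for Erdős–Rényi graphs whose average degree $d$ tends to infinity and is $n^{o(1)}$. The required fraction of edits jumps from $o(1)$ to $1-o(1)$ when the radius passes half the typical distance between nodes. At that radius the adversary sees only about $\sqrt n$ of the $n$ nodes.

The paper contributes the following.

- **Threshold** We locate the jump both for the probability of re-identification and for graph $k$-anonymity. The optimum is taken over all randomized mechanisms that add and delete edges (Section 2).
- **Structural Results** We show that cycles slightly longer than the typical distance survive in every subgraph that keeps a constant fraction of the edges. We also show that a random graph has no dense approximate correspondence with itself (Section 3).
- **Universal Attack** Above the threshold, we give an attack that needs no seeds and no knowledge of the mechanism. It works against all edited versions of the network simultaneously. It uses exhaustive search, so the result is information-theoretic (Section 4).
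- **Anonymization Algorithm** Below the threshold, we show that a simple randomized rewiring of an $O(1/\sqrt d)$ fraction of the edges resists every attack (Section 5).

Earlier work is reviewed in Section 6.

## 2 Modeling the adversary

### 2.1 Anonymization mechanisms

The network is $G\sim G(n,p)$ on $V=\{1,\dots,n\}$. Throughout,
$$d=np\to\infty,\qquad d=n^{o(1)},\qquad m=nd/2,\qquad L=\log n/\log d .$$
The degree may grow arbitrarily slowly. We identify a graph with its edge set, so $|G|$ counts edges. "Whp" means with probability $1-o(1)$, and all estimates are for large $n$.

A *mechanism* is a randomized map from $G$ to a simple graph $G'$ on $V$. The owner publishes $G_a=\Pi(G')$, where $\Pi$ is a secret, independent, uniformly random relabeling. The *cost* of the mechanism is $\mathbb E|G\triangle G'|$. Publishing the empty graph costs $(1-o(1))m$.

### 2.2 Adversary knowledge and threats

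We use two kinds of knowledge query, both from [10]. The *neighborhood* $\mathcal B_r(x)$ is the unlabeled graph, rooted at $x$, formed by the edges of $G$ that have an end within distance $r-1$ of $x$. The *signature* $\mathcal H_r(x)$ is the multiset of values $\mathcal H_{r-1}(z)$ over the neighbors $z$ of $x$, with $\mathcal H_0$ constant. The neighborhood determines the signature.

**Definition 1 (Risk)** An attack guesses $\Pi(x)$ from $x$, $Q(x)$ and $G_a$, where $Q$ is a knowledge query. The *risk* of a mechanism under $Q$ is the largest success probability of any attack on a uniformly random target $x$.

**Definition 2 (Graph $k$-anonymity)** A mechanism is *$k$-anonymous under $Q$* if, almost surely,
$$\Pr[\Pi(x)=y\mid G_a,Q(x)]\le 1/k\qquad\text{for all }x,y.$$

This is the condition of [10], with $G(n,p)$ as the prior.

### 2.3 The threshold

Fix $0<\varepsilon\le1/10$.

**Theorem 1 (Risk)**

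(a) *If $r\le(1/2-\varepsilon)L$, some mechanism has cost at most $(2+o(1))m/\sqrt d$ and risk at most $n^{-\varepsilon/2}$ under $\mathcal B_r$.*

(b) *If $r\ge(1/2+\varepsilon)L$, every mechanism satisfies*
$$\mathrm{risk}\ \ge\ 1-\mathrm{cost}/m-o(1)\qquad\text{under }\mathcal B_r.$$

**Theorem 2 (Graph $k$-anonymity)** *Let $k\ge2$.*

(a) *If $r\le(1/2-\varepsilon)L$ and $k\le n^{\varepsilon/4}$, some mechanism of cost at most $(2+o(1))m/\sqrt d$ is $k$-anonymous under $\mathcal B_r$.*

(b) *If $r\ge(1/2+\varepsilon)L$, every mechanism that is $k$-anonymous under $\mathcal B_r$ satisfies*
$$\mathbb E|G\cap G'|\ \le\ \mathbb E|G'|/k+o(m+\mathbb E|G'|).$$
*In particular, its cost is at least $(1-o(1))m$.*

**Corollary 1 (Signatures)** *Both parts (a) hold under $\mathcal H_r$. Both parts (b) hold under $\mathcal H_r$ if $d\ge(1+\delta)\log n$ for a fixed $\delta>0$.*

The error terms are uniform over mechanisms. The bound in Theorem 1(b) is attained by publishing the empty graph with some probability and the unedited graph otherwise. Above the threshold, then, no mechanism trades cost for risk asymptotically better than withholding the data at random.

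## 3 Structure of sparse random graphs

Set $\gamma=\varepsilon/20$ and $\eta=\gamma/30$. Let $q$ be an even integer nearest to $(1+\gamma)L$, so that $d^q=n^{1+\gamma+o(1)}$. We use repeatedly that $L\to\infty$, and that $d$, $L$ and $C^L$ are all $n^{o(1)}$ for any constant $C$.

For a graph $\Gamma$, let $\Gamma^\circ$ be obtained by deleting all edges at nodes of degree above $3d$.

### 3.1 Basic estimates

**Lemma 1** *Whp the following hold.*

1. *$|G\setminus G^\circ|=o(m)$ and $\sum_x|\deg_G(x)-d|=o(m)$.*
2. *The adjacency matrix $A$ of $G^\circ$ satisfies $\|Af\|_2\le d\|f\|_1/\sqrt n+O(\sqrt d)\|f\|_2$ for all $f$.*
3. *Every set of $u\le\sqrt n$ nodes spans at most $3u/2$ edges. No node has four neighbors on a path of length at most $q$ that avoids it. At most $n^{1/3}$ nodes lie on cycles of length at most $L/4$.*
4. *For $\ell\le q$, at most $n^\eta(1+d^\ell/n)$ paths of length $\ell$ join any two nodes. The same bound holds for the oriented $\ell$-cycles through any node.*

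*Proof* Item 1 follows from binomial estimates and Markov's inequality.

For item 2 we use [14, Theorem 2.1]. It states that whp, if edges at any set of at most $10n/d$ nodes are deleted and the resulting maximum degree is $d'$, then the adjacency matrix is within $O(\sqrt d+\sqrt{d'})$, in operator norm, of the expected adjacency matrix of $G$. The expected number of nodes of degree above $3d$ is at most $ne^{-d}$, so this applies to $G^\circ$.

For item 3, the expected numbers of violating sets, of violating paths, and of nodes on short cycles are respectively at most
$$\sum_{u\le\sqrt n}\big(Cd^{3/2}\sqrt{u/n}\big)^u=o(1),\qquad \sum_{\ell\le q}n^2d^\ell(q+1)^4p^4=o(1),\qquad 2n^{1/4}.$$

For item 4, fix $\ell$ and the two ends, which may coincide. Expand the $\kappa$-th moment of the count, with $\kappa=\lceil4/\eta\rceil$, as a sum over $\kappa$-tuples of paths. Let $F$ be the union of the two ends and the paths chosen so far. It has at most $\kappa q+2$ nodes and maximum degree at most $2\kappa$. The next path has weight $p$ for each edge outside $F$. If it has such an edge, the last one ends at a node of $F$. The total weight of the next path is therefore at most
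$$(2\kappa)^\ell+\ell(\kappa q+2)\,p\,(2\kappa+d)^{\ell-1}\le n^{o(1)}(1+d^\ell/n).$$
Markov's inequality gives failure probability at most $n^{-4+o(1)}$, and a union bound finishes the proof. □

The next lemma says that edges of $G$ cannot be predicted from the rest of $G$ and a little advice.

**Lemma 2** *Let $\Phi$ assign a set of at most $N$ node pairs to each graph on $V$ and each advice $a\in\mathcal A$. The probability that some $M\subseteq G$ with $|M|=s$ satisfies $M\subseteq\Phi(G\setminus M,a)$ for some $a$ is at most $|\mathcal A|(3Np/s)^s$.*

*Proof* If $M$ is disjoint from $\Gamma$, then $\Pr[G=\Gamma\cup M]=\Pr[G=\Gamma]\,(p/(1-p))^s$. Sum over $\Gamma$, over $a$, and over the at most $(eN/s)^s$ choices of $M$. □

Our rules $\Phi$ return the empty set whenever their description does not apply or would give more than $N$ pairs. They may walk in $(G\setminus M)^\circ$, which has maximum degree at most $3d$ and contains $G^\circ\setminus M$.

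We also use a *marking argument*. Suppose each of $s_0$ distinct edges has a *support* consisting of $O(L)$ other edges. Mark all edges independently with probability $1/2$, and keep those marked edges whose supports are entirely unmarked. Some outcome keeps a set $M$ of at least $2^{-O(L)}s_0=s_0n^{-o(1)}$ edges. This set is disjoint from the supports of its members.

### 3.2 Cycles as identifiers

A *bouquet of size $b$* is a rooted graph that is a union of at least $b$ distinct $q$-cycles through its root. Copies of a graph need not be induced.

**Definition 3 (Tame graph)** A graph on $n$ nodes is *tame* if:

- (T1) its degrees are at most $3d$;
- (T2) every set of $u\le\sqrt n$ nodes spans at most $3u/2$ edges;
- (T3) every node lies on at most $n^{\gamma+2\eta}$ cycles of length $q$;
- (T4) it does not contain two node-disjoint copies of one bouquet of size $n^{\gamma-6\eta}$.

Subgraphs of tame graphs are tame.

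**Lemma 3** *Whp $G^\circ$ is tame.*

*Proof* Assume the conclusions of Lemma 1, so that only (T4) needs proof. Suppose $\alpha,\beta$ embed such a bouquet in $G^\circ$ with disjoint images. Write each of its cycles $C$ as $w_0w_1\dots w_q$, where $w_0=w_q$ is the root. Call $\alpha(w_{q/2}w_{q/2+1})$ the central edge of $C$.

By Lemma 1(4), an edge is central for at most $8n^{2\eta}$ cycles. For each central edge choose one such cycle $C$, and take the other edges of $\alpha(C)\cup\beta(C)$ as its support. Marking gives a set $M$ of $s=\lceil n^{\gamma-8.5\eta}\rceil$ central edges whose supports avoid $M$.

Let $j=\lfloor(\gamma-9\eta)L\rfloor$. The advice lists $\beta(w_0)$ and the pairs $(\beta(w),\alpha(w))$ for all $w$ that occur as some $w_j$ or $w_{q-j}$. There are at most $(3d)^j=o(s)$ such pairs, so $|\mathcal A|=n^{o(s)}$.

The rule enumerates the oriented $q$-cycles through $\beta(w_0)$ in $G\setminus M$. For each, it looks up the $\alpha$-partners of the nodes in positions $j$ and $q-j$. From these it walks $q/2-j$ and $q/2-j-1$ steps in all possible ways, and outputs the pairs of ends. The output contains $M$, and its size is at most
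$$N=n^{\gamma+2\eta}(3d)^{q-2j-1}=n^{1+20\eta+o(1)}.$$
Since $\gamma=30\eta$, we have $3Np/s\le n^{-\eta}$. Lemma 2 bounds the probability by $n^{o(s)-\eta s}=o(1)$. □

The owner cannot remove these identifiers without removing almost every edge.

**Lemma 4** *Fix $c>0$. Whp every $\Gamma\subseteq G^\circ$ with $|\Gamma|\ge cm$ has an edge that lies on at least $n^{\gamma-\eta}$ cycles of length $q$ in $\Gamma$.*

*Proof* Assume the conclusions of Lemma 1. Implicit constants may depend on $c$.

*Finding an expander.* Take a bipartite subgraph of $\Gamma$ with at least $cm/2$ edges, and split its edges into $\Gamma_1$ and $\Gamma_2$. Write $e_i(U)$ for the number of $\Gamma_i$-edges inside $U$. By Hoeffding's inequality and a union bound, some split has
$$|e_1(U)-e_2(U)|\le3\sqrt{mn}=o(m)\qquad\text{for all }U\subseteq V.$$
Choose a nonempty $U$ maximizing $\rho=e_1(U)/(|U|(|U|+n))$, and let $Y=\Gamma_1[U]$. Comparison with $V$ gives $\rho n\ge cd/20$. Maximality implies that $Y$ has minimum degree at least $\rho n$, and that every $W\subseteq U$ sends at least $2\rho|W||U\setminus W|$ edges to $U\setminus W$.

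Lemma 1(2), applied to the indicator of $U$, gives $|U|=\Omega(n)$. Thus $Y$ has degrees $\Theta(d)$ and conductance $\Omega(1)$, and $e_2(U)=\Omega(m)$. By Cheeger's inequality and bipartiteness, the simple random walk on $Y$ has simple eigenvalues $\pm1$, and all its other eigenvalues have modulus $1-\Omega(1)$.

*Counting paths.* Start at $a\in U$ and repeatedly move to a uniformly random unvisited neighbor in $Y$. By Lemma 1(3), there are at least $\rho n-3$ choices at each of the first $q$ steps. Let $f_t$ be the distribution after $t$ steps. Entrywise, $f_{t+1}\le Af_t/(\rho n-3)$. Hence
$$\|f_{t+1}\|_2\le O(n^{-1/2})+O(d^{-1/2})\|f_t\|_2 .$$
It follows that $\|f_t\|_2=O(n^{-1/2})$ for $(1+\gamma/2)L\le t\le q$.

Choose $\tau\to\infty$ with $\tau=o(\min(d,L))$. The last $\tau$ of the first $q-1$ steps can be coupled with simple random walk, with failure probability $O(\tau/d)$. The spectral gap then shows that $f_{q-1}$ is within $o(1)$, in total variation, of the degree-proportional distribution on the side of $Y$ opposite to $a$.

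Consequently $f_{q-1}(b)=\Omega(1/n)$ for all but $o(n)$ nodes $b$ on that side. Each path has probability at most $(\rho n-3)^{-(q-1)}$. So each such $b$ is joined to $a$ by at least $n^{\gamma-o(1)}$ paths of length $q-1$.

*Closing the paths.* Call a pair on opposite sides of $Y$ *poor* if fewer than $n^{\gamma-\eta}$ such paths join it. We have shown that there are at most $\zeta n^2$ poor pairs, where $\zeta=o(1)$ does not depend on $\Gamma$.

If the conclusion fails, every edge of $\Gamma_2[U]$ is poor. Let $M$ consist of $s=\lceil c'm\rceil$ of these edges, for a constant $c'>0$. The advice specifies $Y$ among the at most $3m$ edges of $(G\setminus M)^\circ$, and the rule outputs the poor pairs. By Lemma 2, the probability is at most $2^{3m}(6\zeta/c')^{s}=o(1)$. □

### 3.3 No dense self-correspondence

The next lemma strengthens the asymmetry of $G$. It allows each node to correspond to polynomially many others.

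**Lemma 5** *Whp the following holds. Let $X$ be a graph with $v(X)$ vertices, and let $\alpha,\beta:X\to G^\circ$ be homomorphisms with $\alpha(z)\ne\beta(z)$ for all $z$. Suppose that each map takes each value at most $n^{1/30}$ times in total, and at most 9 times on the neighbors of any vertex. Then $|X|\le\sqrt d\,v(X)+n$.*

*Proof* Assume the conclusions of Lemma 1, and let $X$ be a counterexample.

*Cleaning.* Delete the vertices that have an image on a cycle of length at most $L/4$. Degrees in $X$ are at most $27d$, so fewer than $n$ edges are lost. Say that edges $zz'$ and $zz''$ conflict if $\alpha(z')=\alpha(z'')$ or $\beta(z')=\beta(z'')$. Each edge conflicts with at most 32 others, so we can keep a conflict-free $1/33$ fraction of the edges. Pass to a subgraph of minimum degree at least $\sqrt d/33$, and call it $X$ again.

Both maps are now injective on neighborhoods. Let $\ell=\lfloor L/10\rfloor$. Since the images avoid short cycles, non-backtracking walks of length at most $2\ell$ map to paths. For the same reason, distinct non-backtracking walks of length $\ell$ from one vertex have distinct ends. Every ball of radius $\ell$ in $X$ therefore has at least $(\sqrt d/33-1)^\ell=n^{1/20-o(1)}$ vertices.

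Choose a maximal set of *centers* at mutual distance greater than $2\ell$. Their number $t$ is at most $v(X)n^{-1/20+o(1)}$. Each vertex $z$ has a path $W_z$ of length at most $2\ell$ to a center.

*Supports.* Give the edge $zz'$ the support consisting of $\beta(zz')$ and the edges of $\alpha(W_z)$, $\beta(W_z)$, $\alpha(W_{z'})$ and $\beta(W_{z'})$. Call $zz'$ *good* if $\alpha(zz')$ is not in this support.

For each $z$, at most three edges $zz'$ have their $\alpha$-image on $\alpha(W_z)\cup\beta(W_z)$. At most one has $\alpha(zz')=\beta(zz')$, since this forces $\alpha(z')=\beta(z)$. Thus at most $4v(X)$ edges are not good, and at least $v(X)$ edges are good.

The good edges have at least $v(X)n^{-1/30}$ distinct $\alpha$-images. Choose one good preimage for each. Marking gives a set $M$ of $s=\lceil tn^{1/70}\rceil$ of these images whose supports avoid $M$.

*Prediction.* The advice lists the pairs $(\alpha(z),\beta(z))$ for the centers, so $|\mathcal A|\le n^{2t}$. The rule makes the following choices in all possible ways:

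1. Choose a center $z_1$.
2. Walk at most $4\ell+1$ steps from $\beta(z_1)$, and choose a center $z_2$ whose $\beta$-image is the end of the walk.
3. Walk at most $2\ell$ steps from each of $\alpha(z_1)$ and $\alpha(z_2)$, and output the two ends.

The output contains $M$. Its size is at most $N=8tn^{1/30}(3d)^{8\ell+1}\le tn^{5/6+o(1)}$, so $3Np/s\le n^{-1/6}$. Lemma 2 bounds the probability by
$$\sum_{t\ge1}n^{2t-tn^{1/70}/6}=o(1).\qquad\square$$

## 4 Theoretical risk assessment

The attack has to overcome two difficulties. First, added edges can form dense clusters that contain many bouquets at many places. We handle this by splitting the published graph into tame pieces. Second, only a vanishing fraction of the target's long cycles need survive, and a decoy may imitate a different fraction. Bouquets therefore give only lists of candidates. We shorten the lists by repeatedly requiring agreement between neighbors, and we use Lemma 5 to prove that they shrink.

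### 4.1 Attack description

Let $H$ be tame. A node $u$ of $G^\circ$ and a node $v$ of $H$ are *linked* if some bouquet of size $n^{\gamma-\eta}$ has a copy in $G^\circ$ rooted at $u$ and a copy in $H$ rooted at $v$.

> **Algorithm 1** Locate
>
> **Input:** $\mathcal B_r(x)$, the published graph $G_a$, and an integer $b$. Set $c=b^{-2}$ and $J=\lceil13\gamma L\rceil$.
>
> 1. Choose edge-disjoint tame subgraphs $H^1,\dots,H^b$ of $G_a$ in turn, each with as many edges as possible.
> 2. For each piece $H$, let $R_0$ be the set of linked pairs. For $(u,v)\in R_i$, let $P_i(u,v)$ be a largest matching between $N_{G^\circ}(u)$ and $N_H(v)$ that uses only pairs in $R_i$. Set $R_{i+1}=\{(u,v)\in R_i:|P_i(u,v)|\ge cd\}$.
> 3. Set $s_H(u,v)=|P_J(u,v)|$ if $(u,v)\in R_J$, and $s_H(u,v)=0$ otherwise.
> 4. Return a node $y$ maximizing $S(x,y)=\sum_H s_H(x,y)$.

Although the sets $R_i$ are defined globally, the scores are local. Given $H$, the partners of $u$ in $R_i$ depend only on the part of $G^\circ$ within distance $q/2+i$ of $u$. So $\mathcal B_r(x)$ and $G_a$ determine $S(x,\cdot)$ once
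$$r\ \ge\ q/2+J+2=(1/2+0.675\,\varepsilon)L+O(1).\tag{1}$$

In the analysis we identify $G_a$ with $G'$ through $\Pi$, so the correct answer for $x$ is $x$. The next theorem says that almost every surviving edge is credited to its true ends, and that the total credit is at most about two per published edge.

**Theorem 3 (Universal scores)** *There are sequences $b\to\infty$ and $\theta\to0$ such that whp the following hold for every graph $G'$ on $V$ and every relabeling:*
$$\sum_x\big(\deg_{G\cap G'}(x)-S(x,x)\big)_+\le\theta\,(m+|G'|),\tag{2}$$
$$\sum_{x,y}S(x,y)\le2|G'|+\theta m.\tag{3}$$

### 4.2 Analysis of the scores

Fix $b$ and assume the conclusions of Lemmas 1, 3, 4 and 5. The rest of the argument is deterministic. Let $H$ be any tame graph on $V$.

**Lemma 6** *Every node of $H$, and every node of $G^\circ$, is in at most $n^{3\gamma}$ linked pairs.*

*Proof* Both graphs are tame, so by symmetry it suffices to consider a node $v$ of $H$. Each $u$ linked to $v$ supplies a set $\mathcal C_u$ of at least $n^{\gamma-\eta}$ cycles of length $q$ through $v$.

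Say that $u$ and $u'$ *interfere* if some $q$-cycle of $G^\circ$ through $u$ meets one through $u'$. By (T3), each node interferes with at most $(qn^{\gamma+2\eta})^2$ nodes. If $u$ and $u'$ do not interfere, the union of the cycles in $\mathcal C_u\cap\mathcal C_{u'}$ has two disjoint copies in $G^\circ$. By (T4), this forces $|\mathcal C_u\cap\mathcal C_{u'}|<n^{\gamma-6\eta}$.

Suppose $h=\lceil2n^{3\eta}\rceil$ pairwise non-interfering nodes were linked to $v$. Then $v$ would lie on at least
$$hn^{\gamma-\eta}-h^2n^{\gamma-6\eta}>n^{\gamma+2\eta}$$
cycles of length $q$, contradicting (T3). So at most $h(qn^{\gamma+2\eta})^2\le n^{3\gamma}$ nodes are linked to $v$. □

**Lemma 7** $\sum_{u,v}s_H(u,v)\le2|H|+o(m)$.

*Proof* Let $Z_i$ be the set of triples $(u,u',v)$ with $u\ne u'$ and $(u,v),(u',v)\in R_i$. For an ordered edge $(v,w)$ of $H$, let $\mu_i(v,w)$ count the nodes $u$ with $(u,v)\in R_i$ for which $P_i(u,v)$ covers $w$. Put $K_i=\sum\mu_i(\mu_i-1)$, summed over ordered edges. We claim that
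$$K_i\le3\sqrt d\,|Z_i|+n.\tag{4}$$

To prove this, first trim the matchings. Fix $u$. Its partners in $R_i$, together with their neighbors in $H$, form a set of at most $(3d+1)n^{3\gamma}\le\sqrt n$ nodes. By (T2), every subgraph on this set has a node of degree at most 3. Its edges can therefore be oriented with all out-degrees at most 3. From each $P_i(u,v)$, delete the pairs $(a,w)$ for which $vw$ points away from $v$. Now:

- for given $u$ and $w$, at most three nodes $v$ have $w$ covered by $P_i(u,v)$.

Do the same with the two graphs exchanged. Then also:

- for given $v$ and $a$, at most three nodes $u$ have $a$ covered by $P_i(u,v)$.

Each matching has lost at most six pairs.

Form a bipartite graph $X$ on two copies of $Z_i$. Join $(u,u',v)$ in the first copy to $(a,a',w)$ in the second when the trimmed $P_i(u,v)$ contains $(a,w)$ and the trimmed $P_i(u',v)$ contains $(a',w)$. Let $\alpha$ and $\beta$ be the first two coordinates. They are homomorphisms to $G^\circ$ and never agree.

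By Lemma 6, each map takes each value at most $2n^{6\gamma}\le n^{1/30}$ times. Both maps are injective on the neighbors of a vertex in the first copy. Among the neighbors of $(a,a',w)$ in the second copy, fixing $u$ leaves at most three choices of $v$, and then at most three of $u'$. The same holds with $u$ and $u'$ exchanged. Lemma 5 gives $|X|\le2\sqrt d\,|Z_i|+n$.

The quantity $K_i$ counts a triple $(u,u',v)$ together with a node $w$ covered by both untrimmed matchings. For each triple, at most 12 such nodes are lost to trimming. At most 6 more have $a=a'$, because (T2) allows at most six common neighbors. All the others give distinct edges of $X$. So $K_i\le|X|+18|Z_i|$, which proves (4).

Now suppose $v$ has $N\ge6/c$ partners in $R_{i+1}$. Then $\sum_w\mu_i(v,w)\ge cdN\ge6d$, and this sum has at most $3d$ terms. By Cauchy–Schwarz, $v$ contributes at least $c^2dN^2/6$ to $K_i$. Hence
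$$|Z_{i+1}|\le\frac{36n}{c^2}+\frac{6K_i}{c^2d}\le\frac{42n}{c^2}+\frac{18}{c^2\sqrt d}\,|Z_i| .$$
We have $|Z_0|\le n^{1+6\gamma}$ and $(18/(c^2\sqrt d))^J\le n^{-6.5\gamma+o(1)}$. It follows that $|Z_J|=O(n)$, and so $K_J=O(n\sqrt d)=o(m)$.

Finally, every integer $\mu$ satisfies $\mu\le1+\mu(\mu-1)$. Therefore $\sum s_H=\sum\mu_J\le2|H|+K_J$. □

**Lemma 8** $\sum_u\big(\deg_{G^\circ\cap H}(u)-s_H(u,u)\big)_+\le6cm$.

*Proof* Let $\Gamma=G^\circ\cap H$. Consider the edges that lie on fewer than $n^{\gamma-\eta}$ cycles of length $q$ in $\Gamma$. By Lemma 4, applied to the subgraph they form, there are fewer than $cm$ of them. Delete them. Each end of each remaining edge is linked to itself.

Next, repeatedly delete nodes of degree below $cd$. This removes at most $cdn=2cm$ further edges. By induction on $i$, every remaining node $u$ has $(u,u)\in R_i$, because its remaining neighbors can be matched to themselves. So $s_H(u,u)$ is at least the remaining degree of $u$. At most $3cm$ edges were deleted in all. □

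*Proof of Theorem 3* The edges of $G^\circ\cap G'$ that lie in no piece form a tame graph, which was available at every stage of step 1. Their number is therefore at most $\min_j|H^j|\le|G'|/b$. By Lemmas 1(1) and 8, the left side of (2) is at most
$$o(m)+2|G'|/b+6m/b .$$
By Lemma 7, the left side of (3) is at most $2|G'|+o(m)$. These bounds hold whp for each fixed $b$. Letting $b$ grow sufficiently slowly gives the theorem. □

### 4.3 Lower bounds for all mechanisms

Let $\mathcal E$ be the event that the conclusions of Theorem 3 and Lemma 1 hold.

*Proof of Theorem 1(b)* Let $\Delta=|G\triangle G'|$, and let $B$ be the set of targets on which Locate fails. It suffices to show that $|B|\le n\Delta/m+o(n)$ on $\mathcal E$. We may assume that $\Delta\le m$, so that $|G'|\le3m$.

Inequalities (2) and (3) give
$$\sum_{x\ne y}S(x,y)\le2|G'\setminus G|+o(m).$$
For each $x\in B$, some $y\ne x$ has $S(x,y)\ge S(x,x)$. Using Lemma 1(1) and (2),
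$$d|B|\le\sum_{x\in B}\deg_G(x)+o(m)\le2|G\setminus G'|+\sum_{x\in B}S(x,x)+o(m)\le2\Delta+o(m).$$
Divide by $d=2m/n$. □

*Proof of Theorem 2(b)* Choose $\Lambda\to\infty$ with $\Lambda\Pr[\mathcal E^c]\to0$. Let $\tilde S(x,\cdot)=S(x,\cdot)$ if $\sum_yS(x,y)\le\Lambda d$, and let $\tilde S(x,\cdot)=0$ otherwise. The adversary can compute these scores, so $k$-anonymity and (3) give
$$k\,\mathbb E\sum_x\tilde S(x,x)\le\mathbb E\sum_{x,y}\tilde S(x,y)\le2\,\mathbb E|G'|+o(m).$$
On $\mathcal E$, at most $(2|G'|+\theta m)/(\Lambda d)$ targets have their scores reset. By Lemma 1(1), their total degree in $G$ is $o(m+|G'|)$. Thus (2) gives $\sum_x\tilde S(x,x)\ge2|G\cap G'|-o(m+|G'|)$ on $\mathcal E$. Also $\mathbb E[|G|\mathbf 1_{\mathcal E^c}]=o(m)$, by Cauchy–Schwarz. This proves the first claim.

For the second, we may assume that the cost is at most $m$, so that $\mathbb E|G'|\le2m$. Then
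$$\mathrm{cost}=\mathbb E|G|+\mathbb E|G'|-2\,\mathbb E|G\cap G'|\ge m+(1-2/k)\,\mathbb E|G'|-o(m).\qquad\square$$

*Proof of Corollary 1* Parts (a) transfer because $\mathcal B_r$ determines $\mathcal H_r$.

For parts (b) we use a theorem of Gaudio, Rácz and Sridhar [8, Theorem 2.1]. If $(1+\delta)\log n\le d=o(n^{1/6})$, then whp a certain function of $\mathcal H_3$ takes distinct values at all nodes. So $\mathcal H_3$ does too.

The signature $\mathcal H_{j+3}(x)$ records the $\mathcal H_3$-values along every walk of length at most $j$ from $x$. When these values name nodes uniquely, it determines $\mathcal B_j(x)$. Condition (1) leaves room for the three extra levels, so the proofs above apply. □

### 4.4 Discussion

Suppose $d\ge\log n$, so that $G=G^\circ$ whp. Tameness and the conclusions of Lemmas 4 and 5 pass to subgraphs. Theorem 3 then holds simultaneously with any subgraph of $G$ as the private network, with the same value of $m$ in the error terms. In particular, it applies to stochastic block models whose edge probabilities are all at most $p$.

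## 5 Mitigating re-identification risk

Below the threshold, a typical neighborhood is a tree, and all its information comes from variation in degrees. We remove that variation in a way that makes the output essentially independent of the original degrees.

### 5.1 Algorithm description

Let $\lambda=-\log(1-p)$, and let $D$ be the least even integer with $D\ge d+1$.

> **Algorithm 2** Level
>
> **Input:** $G$. **Output:** $G'$.
>
> 1. Give each edge a Poisson($\lambda$) multiplicity, conditioned to be positive. Add Poisson($\lambda/2$) loops at each node.
> 2. If there are more than $nD/2$ edges, return the empty graph. Otherwise add edges with independent uniform ends until there are exactly $nD/2$. Call this multigraph $G^*$.
> 3. Number the edge ends at each node in random order. Give each node a *block* of $D$ *slots*, and put its ends numbered at most $D$ into its own slots. Put the remaining ends into the vacant slots, by a fixed rule that depends only on the degree sequence.
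> 4. Attach each end to the node whose block contains it. Delete loops, merge parallel edges, and return the result.

### 5.2 Anonymity of leveled graphs

*Proof of Theorem 1(a)* The experiment has an equivalent description. Take an infinite sequence of edges with independent uniform ends, and an independent variable $E\sim\mathrm{Poisson}(\lambda n^2/2)$. Then $G$ is the simple graph underlying the first $E$ edges, and $G^*$ consists of the first $nD/2$ edges.

Since $\lambda n^2/2=m+O(d^2)$ and $nD/2\ge m+n/2$, Chebyshev's inequality gives $\Pr[E>nD/2]=O(d/n)$. This event changes the risk by $O(d/n)$ and, by Cauchy–Schwarz, the cost by $o(n)$. We may therefore analyze the version that always applies steps 3 and 4 to $G^*$.

*Cost.* Step 2 adds $O(n)$ edges in expectation. Each degree in $G^*$ has mean $D$ and variance at most $D$. So at most $n\sqrt D/2$ ends move in expectation, and each move changes at most two edges. The cost is at most $n\sqrt D+O(n)=(2+o(1))m/\sqrt d$.

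*What the adversary learns.* Given the degree sequence of $G^*$ and $E$, the ends of the $nD/2$ edges are assigned to the slots by a uniformly random bijection. In particular, they induce a uniformly random perfect matching $\mu$ of the slots.

Fix $x$. Reveal the degree sequence and $E$, and then explore $G^*$ breadth-first from $x$. For each end that originally belonged to a node within distance $r-1$, reveal the slot of its partner and the index of its edge. Let $\nu\subseteq\mu$ be the set of revealed pairs, and let $h=|\nu|$. This transcript determines $\mathcal B_r(x)$ whenever $E\le nD/2$. Given the transcript, $\mu$ is uniform among the perfect matchings that contain $\nu$.

The expected number of trails of length $i$ from $x$ in $G^*$ is at most $D^i$. Thus $\mathbb Eh\le2D^r\le n^{1/2-\varepsilon+o(1)}$. With $h_0=n^{1/2-\varepsilon/3}$, we get $\Pr[h>h_0]\le n^{-2\varepsilon/3+o(1)}$.

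Regard $\nu$ as a multigraph on the blocks. A cycle or loop can appear only when a revealed partner lies in a block already touched. During the first $h_0$ steps, this has probability $O(h_0^2/n)$. So, except with probability at most $n^{-2\varepsilon/3+o(1)}$, the graph $\nu$ is a forest with $h\le h_0$ edges. Fix such a transcript.

*A forest does not locate the target.* Let $g$ be a uniformly random permutation of the slots that maps blocks to blocks, and take $\Pi$ to be its action on blocks. Then $G_a$ is a function of $g\mu$, so we may show $g\mu$ to the adversary.

Fix a perfect matching $\mu_0$ and a block $y$. Root each tree of $\nu$, using $x$ as the root of its own tree. Reveal $g$ one block at a time, starting with $x$ and revealing parents before children. For $g\nu\subseteq\mu_0$ to hold, one specified slot of each child must map to one specified slot. Its image is uniform among at least $(n-2h-1)D$ slots. Hence
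$$\Pr[g\nu\subseteq\mu_0,\ \Pi(x)=y]\le\frac1n\big((n-2h-1)D\big)^{-h}.$$
Let $W$ be the number of perfect matchings of the slots. At least $W/(nD)^h$ of them contain $\nu$. Therefore
$$\Pr[g\mu=\mu_0,\ \Pi(x)=y]\le\frac1{nW}\Big(\frac n{n-2h-1}\Big)^h=\frac{1+o(1)}{nW}.$$
An attack chooses one $y$ for each $\mu_0$, so it succeeds with conditional probability at most $(1+o(1))/n$. Adding the exceptional probabilities gives at most $n^{-\varepsilon/2}$, for every fixed $x$. □

*Proof of Theorem 2(a)* Run Level. Call $x$ *exposed* if
$$\max_y\Pr[\Pi(x)=y\mid G_a,\mathcal B_r(x)]>1/(2k).$$
This maximum is invariant under relabeling, so exposure depends only on $(G,G')$. By the preceding proof and Markov's inequality, the expected number of exposed nodes is at most $2n^{1-\varepsilon/4}$.

Let $T$ consist of the exposed nodes and the nodes $1,\dots,2k$. Let $\sigma$ be a uniformly random permutation of $T$ that fixes all other nodes. Output $\sigma^{-1}(G')$ with the relabeling $\Pi\sigma$, which is again uniform and independent. The published graph is unchanged, and the cost grows by at most $2D\,\mathbb E|T|=o(n)$.

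Condition on the adversary's view. The event that $x\notin T$ and $\Pi(x)=y$ has probability at most $1/(2k)$. So does the event that $x\in T$ and $\Pi\sigma(x)=y$. Their sum is at most $1/k$. □

This last step meets Definition 2 by reassigning the identities of a few exposed nodes. It does not erase the structure around them, so Theorem 1(a) is the more informative guarantee.

## 6 Related work

### 6.1 Attacks

Backstrom, Dwork and Kleinberg [2] and Narayanan and Shmatikov [17] showed that networks with names removed can be re-identified. The random-graph results of [10] and [8] concern unedited graphs.

Pedarsani and Grossglauser [18] began the study of matching two randomly subsampled copies of a graph. Ding and Du [5] determined the threshold for partial recovery in that model. Ganassali, Massoulié and Semerjian [7] showed that, at large degree, tests based on local trees tolerate a constant rate of independent noise, up to a threshold given by Otter's constant. By contrast, Theorem 1(a) defeats all tests of radius at most $(1/2-\varepsilon)L$ with a vanishing rate of designed noise.

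Ameen and Hajek [1] study matching when a set of nodes is corrupted and both graphs are fully visible. In our setting every node may be affected, and the adversary sees one neighborhood of the private graph.

The closest precedent for the constant $1/2$ is noiseless. Bollobás [4] showed that this radius distinguishes the nodes of a random regular graph. Mossel and Sun [16] located the shotgun assembly threshold of such graphs there. The difficulty of aligning regular graphs is also noted in [6]. Regularity is thus a natural defense. The main new content here is that no defense, however adaptive, pushes the threshold further.

### 6.2 Network anonymization algorithms

Liu and Terzi [15] edit a graph until degrees repeat, and Zhou and Pei [19] do the same for immediate neighborhoods. Zou, Chen and Özsu [20] enforce automorphisms, while [10] summarizes the graph by groups of nodes. Our lower bounds apply to any such method whose output is a graph on the original node set. This includes a graph sampled from a summary.

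### 6.3 Proof techniques

Barak et al. [3] matched nodes through rare subgraphs under independent noise. Lemma 4 is a counting analogue, for growing cycle length, of the theorem of Haxell, Kohayakawa and Łuczak [9] on even cycles in random graphs. Its proof uses encoding in the spirit of Kleitman and Winston [12], together with the standard extraction of an expander by maximizing a density (see [13]). Lemma 6 uses the counting behind the Johnson bound. Lemma 5 is a many-to-many analogue of the robust asymmetry studied by Kim, Sudakov and Vu [11]. Section 5 relies on the standard configuration model.

## 7 Conclusion

In sparse Erdős–Rényi networks of growing degree, the cost of anonymity changes abruptly when the adversary's radius reaches half the typical distance. Below that radius, a vanishing fraction of edits suffices. Above it, no mechanism improves asymptotically on withholding the data at random.

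Several questions remain. We have not shown that $m/\sqrt d$ is the optimal order of cost below the threshold, and we have not examined the critical window. Our attack is not efficient. Finally, we measure distortion by edge edits under the true identities. Synthetic graphs that preserve only aggregate statistics can have a large cost in this sense and still be useful.
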